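\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Regret Trichotomy for Thompson Sampling in Complex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits in which the learner selects a set of independent basic arms and sees only an aggregate of their values. We classify these problems for every finite-valued aggregate computed by an associative and commutative operation, and every nonconstant reward function of that aggregate. With $N$ basic arms and $T$ rounds, exactly three behaviours occur. The worst-case regret is $N^{\Theta(1)}\sqrt T$ up to logarithmic factors, or it is $T^{1-\Theta(1/\log N)}$ up to time $2^{\sqrt N}$, or it is linear for exponentially many rounds. Two explicit systems of inequalities on the reward decide which case holds. Thompson sampling attains the appropriate rate in Bayesian regret under every prior. Under a finite prior containing the true model, the coefficient of $\log T$ in its frequentist regret is at most polynomial, quasi-polynomial or exponential in the three cases, and no consistent algorithm achieves a better class. When the aggregate is a union of random sets, the polynomial case consists exactly of the coverage rewards, so monotone submodularity is not sufficient. We also prove that no algorithm learns to schedule independent jobs on three identical machines from makespan feedback in subexponentially many rounds.
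\end{abstract}

\section{Introduction}

Many bandit problems have exponentially many actions, each assembled from a modest number of basic arms. When the values of the chosen arms are revealed, the arms can be learned separately. Often the learner sees only a summary of those values, as in the following examples.

\medskip
{\bf Meeting a Quota:} An organizer invites a set of people, and an event goes ahead if at least five accept. The organizer sees how many of the five places were filled.

\medskip
{\bf Meeting Two Demands:} A buyer approaches a set of suppliers, each of which has some of two required parts in stock. The buyer sees which parts could be obtained, and succeeds if both could.

\medskip
{\bf Bottlenecks and Schedules:} A router sees the smallest capacity among the links it used. A scheduler sees the time at which its last machine finished.

\medskip
Gopalan, Mannor and Mansour \cite{GMM} called such problems \emph{complex bandits}. They proposed Thompson sampling \cite{Thompson} as a way to avoid treating every action separately, because a posterior over the basic arms carries information from one action to another. They proved a logarithmic regret bound whose coefficient solves an optimization problem over elimination paths. For the nonlinear feedback that they analysed, the maximum of $M$ out of $N$ Bernoulli arms, their coefficient is still proportional to $\binom{N-1}{M}$. This leaves the question behind their proposal: for which aggregates and rewards can the exponential cost be removed, and does Thompson sampling remove it?

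We answer this for all finite summaries that can be merged, meaning that the summary of a disjoint union is obtained from those of its parts by a fixed associative and commutative operation. Maxima, minima, unions, capped sums and parities are examples. The number of rounds needed to bring the average regret below $\epsilon$ is
\[
N^{\Theta(1)}\epsilon^{-2}\ \text{(up to logarithms)},\qquad N^{\Theta(\log(1/\epsilon))},\qquad\text{or}\qquad 2^{\Omega(N)},
\]
in ranges given by Theorem~\ref{thm:main}. The quota, the two demands and the bottleneck fall in the first, second and third class respectively. The makespan, a motivating example of \cite{GMM}, is not a summary of this kind. We treat it separately in Theorem~\ref{thm:makespan}.

\medskip
\noindent{\bf Related Work:} General rewards of independent arms are handled in \cite{ChenGeneral} when all chosen arms are observed. For MAX feedback, Simchowitz et al.\ \cite{SJR} study identification of the best subset of Bernoulli arms. Regret bounds are given in \cite{WCV,ContMax} when the winning arm is also revealed, and in \cite{ContMax} for exponential arms without that information. Work on unknown submodular rewards, such as \cite{TJJ}, uses an approximate benchmark, whereas ours is the exact optimum.

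The closest classification is due to Chen, Han and Wang \cite{CHW}. They consider an \emph{adversarial} problem whose mean reward is a link function of a sum, and separate polynomial from non-polynomial links. Their lower bounds, and the dependent-arm bounds of \cite{SJR}, hide one good subset by correlating its arms. Our lower bounds also hide a subset, but keep the arms independent. General measures such as the eluder dimension \cite{RVR13} and the decision-estimation coefficient \cite{DEC} bound regret in terms of the model class, and still have to be evaluated for a given class.

Our passage from elimination sequences to regret follows Russo and Van Roy \cite{RVR13,RVR14}. It uses likelihood-based confidence sets, as in \cite{OMLE}, and the determinant argument of linear bandits \cite{DHK}. The decomposition of a monoid algebra along its idempotents \cite{Steinberg} and the notion of a completely alternating function \cite{BCR} are classical. Algebraic trichotomies are known in other settings, for instance \cite{AGS}. The new ingredients here are the two criteria, the hard instances, and the elimination bounds of Proposition~\ref{prop:elim}.

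\section{Setup and Notation}

Let $G$ be a finite commutative monoid, written multiplicatively with identity $1$. Put $k=|G|$, and let $g:G\to[0,1]$ be nonconstant. A model $\theta=(\theta_1,\dots,\theta_N)$ is any list of probability distributions on $G$. The action set $\cA$ is any nonempty family of subsets of $[N]$. The learner knows $G$, $g$ and $\cA$.

Playing $a$ under $\theta$ draws fresh independent values $X_i\sim\theta_i$. The learner sees only
\[
Y_a=\prod_{i\in a}X_i,
\]
and earns $g(Y_a)$. If $g$ is injective, this amounts to seeing the reward alone. Write $\theta_a$ for the law of $Y_a$, put $\mu(a,\theta)=\E_\theta\, g(Y_a)$, and let $a^*(\theta)$ maximize $\mu(\cdot,\theta)$ over $\cA$, with a fixed rule for ties. If $\theta^*$ is the true model and $A_t$ is the action in round $t$, the regret is
\[
R_T=\sum_{t=1}^T\big[\mu(a^*(\theta^*),\theta^*)-\mu(A_t,\theta^*)\big].
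\]

\begin{center}
\fbox{\parbox{0.88\textwidth}{{\bf Thompson Sampling with prior $\pi$.} In round $t$, sample a model $\theta^t$ from the posterior given the earlier actions and aggregates, and play $A_t=a^*(\theta^t)$.}}
\end{center}

The minimax regret and the worst Bayesian regret of Thompson sampling are
\[
\mathsf R_{\rm opt}(N,T)=\max_{\cA}\ \inf_{\rm algorithms}\ \sup_{\theta^*}\E R_T,
\qquad
\mathsf R_{\rm TS}(N,T)=\max_{\cA}\ \sup_{\pi}\ \E_{\theta^*\sim\pi}\E R_T .
\]
The prior need not be a product across arms. Throughout, $N\ge16$ and $T\ge2$. The letters $c,C$ denote positive constants that depend only on $(G,g)$ and may change between occurrences. The Hellinger distance is given by $d(p,q)^2=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. It dominates total variation.

\section{Regret Performance: Overview}

Two constructions explain the hard cases. First let the reward be the minimum of $M$ binary arms. Give the value $1$ to a hidden set of $M$ arms and $0$ to the others. Every $M$-subset except one returns $0$, so finding a constant gain takes about $\binom NM$ rounds. This works because adding an arm can destroy the reward.

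Next consider the two demands. An ordinary supplier has part 1 or part 2, with equal probability. A special supplier has both parts or neither, with equal probability. Any $M$ suppliers miss a given part with probability $2^{-M}$. They miss both parts with probability $0$, unless all of them are special, when the probability is $2^{-M}$. These numbers determine the law of the observation. A hidden set of $M$ special suppliers is therefore undetectable until it is played exactly. By inclusion and exclusion it gains $\epsilon=2^{-M}$, and finding it takes $\binom N{\log_2(1/\epsilon)}$ rounds.

If the buyer needed only one of the parts, the same hidden set would be \emph{worse} than the others, and failing to find it would cost nothing. So the relevant question is the sign of what can be hidden.

For the upper bounds, we split the law of $Y_a$ into components, one for each idempotent of $G$. Each component is a product over the arms of $a$. We show that a component can be learned at polynomial cost on the actions where it is not small. In the first class, all nonconstant components enter the reward with nonpositive coefficients. A model can then overrate an action only by underrating a component that is not small. In the second class small components matter too, but they are governed by only $O(\log(1/\epsilon))$ arms of each action.

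\section{Regret Performance: Formal Results}

An element $e\in G$ is \emph{idempotent} if $e^2=e$. The classification uses two conditions.
\begin{itemize}
\item[(S)] \emph{Saturation does not hurt.} For all $x,z\in G$, we have $g(xz^j)\ge g(x)$ for all sufficiently large $j$.
\item[(A)] \emph{Alternation.} For all $x\in G$, all $r\ge1$ and all idempotents $e_1,\dots,e_r$,
\[
\sum_{J\subseteq[r]}(-1)^{|J|}\,g\Big(x\prod_{j\in J}e_j\Big)\le0 .
\]
\end{itemize}
Both reduce to finitely many linear inequalities, since powers are eventually periodic and repeating an idempotent does not change the sum.

\begin{definition}
The pair $(G,g)$ has \emph{type I} if (S) and (A) hold, \emph{type II} if (S) holds and (A) fails, and \emph{type III} if (S) fails. We call $G$ idempotent if all its elements are.
\end{definition}

\begin{thm}[Regret Trichotomy]\label{thm:main}
Let $\mathsf R$ be either $\mathsf R_{\rm opt}(N,T)$ or $\mathsf R_{\rm TS}(N,T)$.
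\begin{enumerate}
\item[I.] In type I, $\mathsf R\le(N\log T)^C\sqrt T$, and $\mathsf R\ge cN\sqrt T$ for $T\ge N^2$. If $G$ is idempotent, the upper bound improves to $CN\sqrt T\log(NT)$.
\item[II.] In type II, $\mathsf R\le C\,T^{1-c/\log N}$, and $\mathsf R\ge c\,T^{1-C/\log N}$ for $T\le2^{\sqrt N}$.
\item[III.] In type III, $\mathsf R\ge cT$ for $T\le2^{N-2}/N$.
\end{enumerate}
\end{thm}

The lower bound in type II uses all subsets of a given size as actions. The one in type III uses all subsets of a given size that contain one specified arm.

The next theorem gives the same division in the frequentist setting of \cite{GMM}. Let $S_T$ be the number of suboptimal plays up to time $T$.

\begin{thm}[Coefficient of $\log T$]\label{thm:log}
Let $\pi$ have finite support with $\pi(\theta^*)>0$, and suppose that every suboptimal action has gap at least $\Delta\in(0,1]$ under $\theta^*$. Then Thompson sampling satisfies, almost surely,
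\[
\limsup_{T\to\infty}\frac{S_T}{\log T}\le
\begin{cases}
CN\log(N/\Delta)\,\Delta^{-2}&\text{in type I with $G$ idempotent,}\\
(N\log(2/\Delta))^C\,\Delta^{-2}&\text{in type I,}\\
N^{C\log(2/\Delta)}&\text{in type II,}\\
C\,2^N\Delta^{-2}&\text{in type III.}
\end{cases}
\]
Conversely, let $2^{-\sqrt N}\le\Delta\le c$ in type II, or $\Delta\le c$ in type III. There are an action set and a finite set of models, containing a model $\theta^*$ with gaps at least $\Delta$, with the following property. Any algorithm with expected regret $o(\sqrt T)$ on each of these models has, with probability tending to one under $\theta^*$,
\[
S_T\ge N^{c\log(1/\Delta)}\log T\quad\text{in type II},\qquad
S_T\ge c\,(2^N/N)\log T\quad\text{in type III}.
\]
\end{thm}

For Bernoulli arms with MAX feedback, the first line applies. It replaces the factor $\binom{N-1}M$ of \cite[Corollary 2]{GMM} by a factor nearly linear in $N$.

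The upper bounds in both theorems come from one deterministic statement. Fix $\theta^*$. A pair $(a,\theta)$, with $a\subseteq[N]$, is an \emph{$\epsilon$-overestimate} if $\mu(a,\theta)-\mu(a,\theta^*)\ge\epsilon$. A sequence of pairs $(a_t,\theta^t)$ is an \emph{$h$-chain} if
\[
\sum_{s<t}d(\theta^t_{a_s},\theta^*_{a_s})^2\le h^2\qquad\text{for every }t .
\]
Subsequences of $h$-chains are $h$-chains. Let $\mathsf E(\epsilon)$ be the least number such that, for all $\theta^*$ and $\beta\ge1$, every $\sqrt\beta$-chain of $\epsilon$-overestimates has length at most $\beta\,\mathsf E(\epsilon)$. This is a one-sided relative of the eluder dimension.

\begin{proposition}[Cost of Elimination]\label{prop:elim}
For $\epsilon\in(0,1]$, the quantity $\mathsf E(\epsilon)$ satisfies the four upper bounds displayed in Theorem~\ref{thm:log}, with $\epsilon$ in place of $\Delta$.
\end{proposition}

Appendix~\ref{app:elim} proves the proposition. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds of the two theorems.

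\subsection{Playing Subsets and Observing Unions, Extremes or Capped Sums}

A function $g$ on the subsets of a finite set $U$ is a \emph{coverage reward} if
\[
g(x)=g(\emptyset)+\sum_{W\subseteq U}w_W\one\{x\cap W\ne\emptyset\}\qquad\text{with all }w_W\ge0 .
\]

\begin{corollary}[Standard aggregates]\label{cor:examples}
\leavevmode
\begin{enumerate}
\item For unions of subsets of $U$, coverage rewards have type I, all other nondecreasing rewards have type II, and the remaining rewards have type III.
\item For a nondecreasing reward on $\{0,\dots,K\}$, the maximum has type I and the minimum has type III.
\item For sums capped at $K$, the type is I if $g(K)=\max g$, and III otherwise.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:examples}. Submodularity does not determine the type. With $|U|=3$, the reward $\frac12\min(|x|,2)$ is monotone and submodular. Its alternating sum at $\emptyset$ over the three singletons is $\frac12(0-3+6-2)>0$, so it has type II. The quota reward is not submodular and has type I.

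\subsection{A Lower Bound for Job Scheduling with Makespan Feedback}

Now an action is any assignment of $N$ independent jobs to three identical machines. The learner sees the makespan, which is the largest machine load. Regret is the excess expected makespan over the best assignment.

\begin{thm}[Makespan Feedback]\label{thm:makespan}
There is an absolute constant $c>0$ such that the following holds for all large multiples $N$ of $3$. There is a finite prior on instances with job lengths in $\{0,\dots,N\}$ under which every algorithm has expected regret at least $cT/N$ for all $T\le\exp(cN)$.
\end{thm}

Thus no algorithm has a regret bound $\mathrm{poly}(N)\,T^{1-\alpha}$ with $\alpha>0$ for these instances. The proof, in Appendix~\ref{app:makespan}, hides a parity problem, which has type III, in the job lengths.

\section{Discussion \& Future Work}

Within finite commutative aggregates, Thompson sampling removes the exponential cost whenever any algorithm can. Its finite-horizon guarantee here is Bayesian, and its frequentist guarantee is asymptotic. An optimistic rule in Appendix~\ref{app:upper} achieves the finite-horizon bounds on every model. All these statements concern the number of rounds, with $(G,g)$ fixed. They do not address the cost of sampling or of optimizing over $\cA$.

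We have not determined the best power of $N$ in type I when $G$ is not idempotent. If the learner sees only a non-injective function of the aggregate, our lower bounds persist, but the proofs of the upper bounds do not apply. Ordered actions, which lead to noncommutative monoids, are also open.

\newpage
\appendix
\noindent{\bf\Large Appendices}

\medskip
We regard distributions on $G$ as elements of the algebra $\R[G]$ of formal linear combinations, so that $\theta_a=\prod_{i\in a}\theta_i$. Extending $g$ linearly, condition (A) reads $g\big(x\prod_j(1-e_j)\big)\le0$. For $z\in G$, the sufficiently large powers of $z$ form a cyclic group, which we call $Z_z$. Condition (S) says that $g(xs)\ge g(x)$ for all $x,z$ and all $s\in Z_z$.

\section{Proof of Proposition \ref{prop:elim}}\label{app:elim}

\subsection{Tools for bounding chains}

The first two lemmas are standard arguments from \cite{RVR13,DHK}.

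\begin{lemma}\label{lem:split}
Let $h\le1$. If, for every $\theta^*$, all $h$-chains of $\epsilon$-overestimates have length at most $n$, then $\mathsf E(\epsilon)\le2n/h^2$.
\end{lemma}
\begin{proof}
Distribute a $\sqrt\beta$-chain, in order, among $\lfloor\beta/h^2\rfloor+1$ lists. When pair $t$ arrives, some list contributes at most $h^2$ to $\sum_{s<t}d(\theta^t_{a_s},\theta^*_{a_s})^2$. Append the pair to that list. Each list is then an $h$-chain.
\end{proof}

An $\epsilon$-overestimate has $d(\theta_a,\theta_a^*)\ge\epsilon$, so no action repeats in an $(\epsilon/2)$-chain of them. Hence $\mathsf E(\epsilon)\le2^{N+3}/\epsilon^2$ always, which settles type III.

Given actions $a_1,\dots,a_n$, a \emph{test at $t$} is a real function $v$ of the action such that $|v(a_t)|\ge1$ and $\sum_{s<t}v(a_s)^2\le1$. The second condition holds if $|v(a_s)|\le1/n$ for all $s<t$.

\begin{lemma}\label{lem:linear}
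Suppose that a vector space of dimension at most $D$ contains a test at every $t\le n$, each bounded by $\Gamma$ in absolute value on $a_1,\dots,a_n$. Then $n\le3D\log(1+n\Gamma^2)$.
\end{lemma}
\begin{proof}
Map the space into $\R^n$ by evaluation, and take an orthonormal basis of the image. The test at $t$ becomes $s\mapsto\langle w_t,\phi_s\rangle$, where $\sum_s\phi_s\phi_s^\top=I$ and $|w_t|^2\le n\Gamma^2$. Put $M_t=I/(n\Gamma^2)+\sum_{s<t}\phi_s\phi_s^\top$. Then $w_t^\top M_tw_t\le2$, so Cauchy--Schwarz gives $\phi_t^\top M_t^{-1}\phi_t\ge1/2$. Therefore $(3/2)^n\le\det M_{n+1}/\det M_1\le(1+n\Gamma^2)^D$.
\end{proof}

Let $\cP_r$ be the span of the functions $b\mapsto\one\{J\subseteq b\}$ with $|J|\le r$. Its dimension is at most $(N+1)^r$, and $\cP_r\cP_{r'}\subseteq\cP_{r+r'}$. Let $H\subseteq[N]$, and let $F$ be a real function on the subsets of $H$ of size at most $r$. M\"obius inversion gives an \emph{interpolant} $p\in\cP_r$ with
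\begin{equation}\label{eq:interp}
p(b)=F(b\cap H)\ \text{ if }|b\cap H|\le r,\qquad |p(b)|\le(2N+2)^r\max|F|\ \text{ for all }b .
\end{equation}
Its coefficient at $J\subseteq H$ is $\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F(J')$.

\subsection{Splitting the observation into components}\label{app:components}

Assume (S). Identify $y$ and $y'$ if $g(xy)=g(xy')$ for all $x$. The quotient is a commutative monoid on which $g$ is defined. It inherits (S). It also inherits (A) when (A) holds, because an idempotent class $[z]$ contains the identity of the group $Z_z$. Passing to the quotient preserves mean rewards and does not increase Hellinger distances, so it is enough to bound chains there.

If $s,s'\in Z_z$, then $s'\in sZ_z$, so (S) gives $g(xs')\ge g(xs)$. By symmetry $s$ and $s'$ are identified. We may therefore assume that $G$ is \emph{aperiodic}: for each $z$, the powers $z^j$ are eventually equal to an idempotent $z^\infty$.

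Write $x\preceq y$ if $y\in xG$. This is a partial order. Indeed, if $y=xs$ and $x=ys'$, then $x=xs^\infty s'^\infty$, and so $y=xs=x$. For idempotents, $e\preceq f$ means $ef=f$.

Say that $x$ \emph{fixes} $y$ if $xy=y$, which is equivalent to $x^\infty y=y$. Let $e(y)$ be the product of all idempotents that fix $y$. Then
\begin{equation}\label{eq:fix}
x\text{ fixes }y\iff x\text{ fixes }e(y),\qquad\text{and}\qquad e(xy)\succeq e(y).
\end{equation}
The product $\top$ of all idempotents satisfies $x\top=\top$ for all $x$. Hence $e(y)=\top$ only for $y=\top$.

\begin{lemma}\label{lem:basis}
Let $G$ be aperiodic, and put $\chi_y(x)=\one\{e(y)x=y\}$. Then $g=\sum_yc_y\chi_y$, where
\[
c_y=g\Big(y\prod_{f\succ e(y)}(1-f)\Big)
\]
and the product is over idempotents. Here $\chi_\top\equiv1$, and (A) implies $c_y\le0$ for $y\ne\top$.
\end{lemma}
\begin{proof}
Let $\xi_y=y\prod_{f\succ e(y)}(1-f)$. It suffices to show that $\chi_{y'}(\xi_y)=\one\{y=y'\}$, since the two families are then dual bases. The left side is the coefficient of $y'$ in $e(y')\xi_y$.

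If $e(y')\not\preceq e(y)$, then $f=e(y')e(y)\succ e(y)$ and $e(y')y=fy$, so $e(y')\xi_y=0$. Otherwise $e(y')\xi_y=\xi_y$. This is $y$ plus a combination of elements $z$ with $e(z)\succ e(y)\succeq e(y')$, none of which equals $y'$.
\end{proof}

Fix an idempotent $e$ and put $B_e=\{y:e(y)=e\}\subseteq eG$. By \eqref{eq:fix}, the set $eG\setminus B_e$ is an ideal. So $\R^{B_e}$ is a commutative algebra with unit $e$, in which products that leave $B_e$ are set to zero. Its $\ell_1$ norm $\|\cdot\|$ is submultiplicative.

Let $\deg y\in\{0,\dots,k-1\}$ count the elements of $B_e$ strictly below $y$, and let $\mathfrak m$ be the span of $B_e\setminus\{e\}$. By \eqref{eq:fix}, no element of $B_e\setminus\{e\}$ fixes an element of $B_e$. Multiplication by such an element therefore gives zero or raises the degree. In particular $\mathfrak m^k=0$.

For a model $\theta$, define the \emph{$e$-component} of a set $a$ by
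\[
u_a(y)=\Prob_\theta[eY_a=y]=\E_\theta\,\chi_y(Y_a),\qquad y\in B_e .
\]
Write $u_a^*$ for the same vector under $\theta^*$. By independence,
\[
u_a=\prod_{i\in a}(q_ie+m_i),\qquad q_i=\Prob_\theta[eX_i=e],
\]
with $m_i\in\mathfrak m$ nonnegative and $q_i+\|m_i\|\le1$. Thus $\|u_a\|\le\|u_J\|$ for $J\subseteq a$. If $d(\theta_a,\theta^*_a)\le h$, then $\|\sqrt{u_a}-\sqrt{u_a^*}\|_2\le h$ by data processing, and Cauchy--Schwarz gives
\begin{equation}\label{eq:hell}
\|u_a-u_a^*\|\le h\big(2\sqrt{\|u_a^*\|}+h\big).
\end{equation}

\subsection{Components that are not small}

\begin{lemma}\label{lem:local}
There is a constant $C$ such that, with $\mathsf L(\epsilon)=(N\log(2/\epsilon))^C$, the following holds for every idempotent $e$ and every $\epsilon\in(0,1]$. An $(\epsilon/\mathsf L(\epsilon))$-chain contains at most $\mathsf L(\epsilon)$ pairs $(a,\theta)$ with
\[
\|u_a^*\|\ge\epsilon\qquad\text{and}\qquad\|u_a-u_a^*\|\ge\epsilon .
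\]
\end{lemma}

The vector $u_a$ is a polynomial of bounded degree in $a$, multiplied by a scalar exponential. The proof isolates the scalar with a weighted norm, and then replaces it by a Taylor polynomial of bounded degree.

\begin{proof}
Fix $\rho\in[\epsilon,1]$ and an integer $n\ge\max(N,k)$, and put
\[
h=\frac{\epsilon}{64\,(2n)^{k+1}(2N)^{k^2}} .
\]
Suppose that an $h$-chain consists of $n$ pairs with $\rho\le\|u_a^*\|\le2\rho$ and $\|u_a-u_a^*\|\ge\epsilon$. We will show that
\begin{equation}\label{eq:goal}
n\le N^{C}\log(n/\epsilon).
\end{equation}
This is false for $n=\lceil(N\log(2/\epsilon))^{C'}\rceil$ with $C'$ large enough. Summing over $\rho=\epsilon,2\epsilon,4\epsilon,\dots$ then proves the lemma.

Set
\[
\tau=\tfrac12\rho^{1/(2k^2)},\quad
\kappa=(N/\tau)^k,\quad
\alpha=\Big(\frac\epsilon{8\rho}\Big)^{1/(k+1)},\quad
\sigma=\frac\alpha{2n\kappa},\quad
\delta=\frac{\rho\sigma^k\alpha}{4n}.
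\]
Substitution gives $\delta=4h\sqrt\rho$. Define $\Phi(u)=\sum_y\sigma^{\deg y}|u(y)|$. Then
\begin{equation}\label{eq:Phi}
\sigma^k\|u\|\le\Phi(u)\le\|u\|,\qquad \Phi(um)\le\sigma\,\Phi(u)\|m\|\quad(m\in\mathfrak m).
\end{equation}
Fix a pair $(a,\theta)$ of the chain. We construct a test at this pair, and all unstarred components below refer to this $\theta$. By \eqref{eq:hell}, each earlier action $b$ satisfies $\|u_b-u_b^*\|\le\delta\le\rho/2$.

\medskip
\emph{Step 1: arms with small $q_i$.} Let $H=\{i:q_i<\tau\}$. Since $\mathfrak m^k=0$, a set $J\subseteq H$ of size $r\ge k$ has
\[
\|u_J\|\le\Prob_\theta[eX_i=e\text{ for at least $r-k$ indices }i\in J]\le r^k\tau^{r-k}.
\]
Fix $r\ge k+2k^2$, depending only on $k$, with $r^k2^{k-r}<1/2$. The bound is then less than $\rho/2$.

Call $J\subseteq H$ \emph{admissible} if $\|u_J\|\ge\rho/2$, and call $b$ \emph{regular} if $b\cap H$ is admissible. Admissible sets have fewer than $r$ elements. Earlier actions are regular, because $\|u_{b\cap H}\|\ge\|u_b\|\ge\rho/2$. If $a$ is not regular, it contains an inadmissible $J\subseteq H$ with $|J|\le r$, and $b\mapsto\one\{J\subseteq b\}$ is a test. Assume from now on that $a$ is regular.

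\medskip
\emph{Step 2: the scalar factor.} Let $p$ and $P$ be the interpolants \eqref{eq:interp} of $\log\Phi(u_J)$ and of the vector $u_J/\Phi(u_J)$, where both functions are set to zero on inadmissible sets. Define
\[
w(b)=\prod_{i\in b\setminus H}\Big(e+\frac{m_i}{q_i}\Big),\qquad
\zeta(b)=\sum_{i\in b\setminus H}\log q_i+p(b)-\log\Phi(u_b^*).
\]
The coordinates of $w$ lie in $\cP_k$. Also $w(b)-e$ is a nonnegative element of $\mathfrak m$, and $\|w(b)\|\le\sum_{j<k}(N/\tau)^j\le\kappa$. For regular $b$,
\begin{equation}\label{eq:factor}
u_b=\Phi(u_b^*)\,P(b)\,w(b)\exp\zeta(b),\qquad 1\le\Phi\big(P(b)w(b)\big)\le1+\frac\alpha{2n},
\end{equation}
where the inequalities follow from $\Phi(P(b))=1$, nonnegativity and \eqref{eq:Phi}. For earlier $b$,
\[
\Big|\frac{\Phi(u_b)}{\Phi(u_b^*)}-1\Big|\le\frac\delta{\sigma^k\rho}=\frac\alpha{4n}.
\]
Applying $\Phi$ to \eqref{eq:factor} and taking logarithms gives $|\zeta(b)|\le\alpha/n$. If $|\zeta(a)|\ge\alpha$, then $\zeta/\alpha$ is a test. Assume from now on that $|\zeta(a)|<\alpha$.

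\medskip
\emph{Step 3: the remaining error.} Put
\[
\tilde u_b=\Phi(u_b^*)\,P(b)\,w(b)\sum_{j=0}^k\frac{\zeta(b)^j}{j!}.
\]
For regular $b$ with $|\zeta(b)|\le1$, Taylor's theorem gives $\|\tilde u_b-u_b\|\le|\zeta(b)|^{k+1}\|u_b\|$, as $(k+1)!\ge\exp(1)$. Therefore
\[
\|\tilde u_a-u_a^*\|\ge\|u_a-u_a^*\|-\frac\epsilon{8\rho}\big(\|u_a-u_a^*\|+2\rho\big)\ge\frac\epsilon2,
\]
whereas for earlier $b$,
\[
\|\tilde u_b-u_b^*\|\le\delta+3\rho\Big(\frac\alpha n\Big)^{k+1}\le\frac\epsilon{2n^{k+1}}\le\frac\epsilon{2kn}.
\]
So some coordinate of $b\mapsto(2k/\epsilon)(\tilde u_b-u_b^*)$ is a test.

\medskip
\emph{Step 4: counting.} Every test above lies in the span of $\cP_r$, the function $\log\Phi(u_b^*)$, the coordinates of $u_b^*$, and the spaces
\[
\Phi(u_b^*)\big(\log\Phi(u_b^*)\big)^j\,\cP_{(k+1)r+k},\qquad 0\le j\le k .
\]
This span does not depend on the pair $(a,\theta)$, and its dimension is at most $N^C$. The numbers $1/\tau$, $\kappa$, $1/\alpha$ and $1/\sigma$ are at most $(n/\epsilon)^C$. The values $\Phi(u_J)$ for admissible $J$, and $\Phi(u_b^*)$ for $b$ in the chain, lie in $[\sigma^k\rho/2,1]$. With \eqref{eq:interp}, this bounds every test by $(n/\epsilon)^C$ on all actions of the chain. Lemma~\ref{lem:linear} now gives \eqref{eq:goal}.
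\end{proof}

\subsection{Type I}

Put $\bar c=\max(1,\max_y|c_y|)$ and $\eta=\epsilon/(3k\bar c)$. By Lemma~\ref{lem:basis}, every $\epsilon$-overestimate $(a,\theta)$ has an idempotent $e$ and an element $y\in B_e$ with
\begin{equation}\label{eq:under}
u_a^*(y)-u_a(y)\ge\eta .
\end{equation}
For this $e$ we have both $\|u_a^*\|\ge\eta$ and $\|u_a-u_a^*\|\ge\eta$. Lemmas~\ref{lem:local} and~\ref{lem:split} give $\mathsf E(\epsilon)\le2k\,\mathsf L(\eta)^3/\eta^2$, which is the stated bound.

If $G$ is idempotent, then $B_e=\{e\}$ and $u_b=\prod_{i\in b}q_i$ is a scalar. Consider an $(\eta/4)$-chain whose pairs satisfy \eqref{eq:under} for one fixed $e$. All its actions have $u_b^*\ge\eta$, so all arms occurring in them have $q_i^*\ge\eta$. For a pair $(a,\theta)$ put
\[
\tilde u_b=\prod_{i\in b}\max(q_i,\eta/2),\qquad v(b)=\frac{2u_b^*}\eta\log\frac{u_b^*}{\tilde u_b}.
\]
Since $\tilde u_a\le\max(u_a,\eta/2)$, we have $v(a)\ge2(u_a^*-\tilde u_a)/\eta\ge1$. For earlier $b$ we have $u_b\ge\frac34u_b^*$, so $\tilde u_b=u_b$ and $|v(b)|\le4\,d(\theta_b,\theta_b^*)/\eta$. Thus $v$ is a test.

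It lies in the span of the $N$ functions $u_b^*\one\{i\in b\}$, and it is bounded by $(2N/\eta)\log(2/\eta)$ on the chain. By Lemma~\ref{lem:linear}, the chain has length at most $CN\log(N/\epsilon)$. Summing over $e$ and applying Lemma~\ref{lem:split} gives the improved bound.

\subsection{Type II}

Keep $\eta=\epsilon/(3k\bar c)$. Call $y$ \emph{likely for $a$} if $\theta_a^*(y)\ge\eta$. Let $f_a$ be the product of the idempotents that fix every likely value. By (S) and the definition of $f_a$,
\[
\E_\theta\,g(f_aY_a)\ge\mu(a,\theta),\qquad \E_{\theta^*}g(f_aY_a)\le\mu(a,\theta^*)+k\eta .
\]
Also, $\chi_y(f_ax)$ equals $\chi_y(x)$ if $e(y)\succeq f_a$, and is zero otherwise. Since $\epsilon-k\eta\ge2k\bar c\eta$, Lemma~\ref{lem:basis} shows that every $\epsilon$-overestimate has an idempotent $e$ with
\begin{equation}\label{eq:typeII}
e\succeq f_a\qquad\text{and}\qquad\|u_a-u_a^*\|\ge2\eta .
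\end{equation}

Fix $e$. For a positive integer $n$ to be chosen, put
\[
\Lambda=2k\log(2^{k+1}/\eta),\qquad r=\lfloor2\Lambda\rfloor,\qquad
\delta=\frac{\eta\exp(-2\Lambda)}{2n},\qquad h=\frac\delta{\mathsf L(\delta)} .
\]
Consider an $h$-chain of pairs satisfying \eqref{eq:typeII}. By Lemma~\ref{lem:local}, at most $\mathsf L(\delta)$ of them have $\|u_a^*\|\ge\delta$. Suppose that $n$ of them have $\|u_a^*\|<\delta$, and keep only those $n$.

Fix one such pair $(a,\theta)$ and an earlier action $b$. Then $\|u_a\|\ge\eta$ and $\|u_b\|\le2\delta$. Moreover $\theta_b(y)\ge\eta/2$ for every $y$ that is likely for $b$. We claim that
\begin{equation}\label{eq:few}
\sum_{i\in b}(1-q_i)\le\Lambda .
\end{equation}
Let $y$ be likely for $b$, and let $V$ count the $i\in b$ for which $X_i$ does not fix $y$. On the event $Y_b=y$, each such $X_i$ strictly raises the partial product in the order $\preceq$, since an element fixing a divisor of $y$ also fixes $y$. So $V<k$ on that event. By independence,
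\[
\eta/2\le\Prob_\theta[V<k]\le2^k\,\E_\theta2^{-V}\le2^k\exp(-\E_\theta V/2),
\]
whence $\E_\theta V\le\Lambda/k$. If $X_i$ fixes every likely value, it fixes $f_b$, and therefore it fixes $e$. A union bound over the likely values proves \eqref{eq:few}.

Let $H=\{i:q_i<1/2\}$. By \eqref{eq:few}, $|b\cap H|\le r$ and $\prod_{i\in b\setminus H}q_i\ge\exp(-2\Lambda)$. By nonnegativity, $u_b\ge u_{b\cap H}\prod_{i\in b\setminus H}q_i$ coordinatewise. Hence
\[
\|u_{b\cap H}\|\le\eta/n\quad\text{for earlier }b,\qquad\text{while}\qquad\|u_{a\cap H}\|\ge\eta .
\]
If $|a\cap H|>r$, choose $J\subseteq a\cap H$ of size $r+1$, and use the test $\one\{J\subseteq b\}$. Otherwise, the interpolant of $J\mapsto\|u_J\|/\eta$ is a test. Lemma~\ref{lem:linear} gives
\[
n\le3(N+1)^{r+1}\log\big(1+n(2N+2)^{2r}/\eta^2\big).
\]
Since $r\le C\log(2/\epsilon)$, this is false for $n=\lceil N^{C'\log(2/\epsilon)}\rceil$ with $C'$ large enough. With that choice, every $h$-chain of $\epsilon$-overestimates has length at most $k(\mathsf L(\delta)+n)$. Both this length and $1/h$ are at most $N^{C\log(2/\epsilon)}$. Lemma~\ref{lem:split} completes the proof. \qed

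\section{Proof of the Upper Bounds in Theorems \ref{thm:main} \& \ref{thm:log}}\label{app:upper}

Let $W_t(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ on the first $t-1$ observations, and put $I_t(\theta,\theta')=\sum_{s<t}d(\theta_{A_s},\theta'_{A_s})^2$. Since $\sum_y\sqrt{p(y)q(y)}=1-d(p,q)^2/2$, successive conditioning shows that, for any algorithm and any fixed $\theta$,
\begin{equation}\label{eq:mart}
\E_{\theta^*}\Big[\sqrt{W_t(\theta)}\,\exp\big(I_t(\theta,\theta^*)/2\big)\Big]\le1 .
\end{equation}

\subsection{Finite horizon}

Round all probabilities in a model up to multiples of $1/(kNT)$, and renormalize each arm. The resulting models form a set $\mathcal N$ of size at most $(kNT+1)^{kN}$. No probability of a single arm shrinks by more than a factor $1+1/(NT)$. So, for $t\le T$, a maximizer $\hat\theta^t$ of the likelihood over $\mathcal N$ satisfies $W_t(\hat\theta^t)\ge\exp(-1)$. Put
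\[
\beta=1+2\log(T|\mathcal N|)\le CN\log(NT),\qquad
\mathcal C_t=\{\theta:I_t(\theta,\hat\theta^t)\le\beta\}.
\]
By \eqref{eq:mart}, Markov's inequality and a union bound, $\Prob[\theta^*\notin\mathcal C_t]\le1/T$.

Under Thompson sampling with $\theta^*\sim\pi$, the models $\theta^t$ and $\theta^*$ have the same law given the past. Hence $\Prob[\theta^t\notin\mathcal C_t]\le1/T$, and
\[
\E R_T=\E\sum_{t\le T}\big[\mu(A_t,\theta^t)-\mu(A_t,\theta^*)\big].
\]
For the minimax bound, choose instead $\theta^t\in\mathcal C_t$ to maximize $\max_{a\in\cA}\mu(a,\theta)$, and play $a^*(\theta^t)$. The regret of a round with $\theta^*\in\mathcal C_t$ is then at most the same bracket.

In both cases the triangle inequality shows that the rounds with $\theta^t,\theta^*\in\mathcal C_t$ form a $2\sqrt\beta$-chain. Counting the $\epsilon$-overestimates among them gives
\begin{equation}\label{eq:regret}
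\mathsf R\le2+\int_0^1\min\{T,\,4\beta\,\mathsf E(\epsilon)\}\,d\epsilon .
\end{equation}

In type I, $\mathsf E(\epsilon)\le D/\epsilon^2$ for $\epsilon\ge1/T$. Here $D=(N\log(2T))^C$ in general, and $D=CN\log(NT)$ for idempotent $G$. Then \eqref{eq:regret} is at most $3+4\sqrt{\beta DT}$, as required.

In type II, $\mathsf E(\epsilon)\le(2/\epsilon)^{C_1\log N}$ for some $C_1\ge1$. Put $c=1/(2C_1)$ and split the integral at $\min(1,2T^{-c/\log N})$. This gives
\[
\mathsf R\le2+2T^{1-c/\log N}+4\beta\sqrt T .
\]
If $T\ge N^8$, the last term is at most $CT^{3/4}\le CT^{1-c/\log N}$. If $T<N^8$, then $\mathsf R\le T\le CT^{1-c/\log N}$. \qed

\subsection{Finite prior and fixed model}

The posterior mass of $\theta$ in round $t$ is at most $\min(1,W_t(\theta)/\pi(\theta^*))\le\sqrt{W_t(\theta)/\pi(\theta^*)}$. By \eqref{eq:mart},
\[
\Prob[I_t(\theta^t,\theta^*)>4\log t]\le|\mathrm{supp}\,\pi|\;\pi(\theta^*)^{-1/2}\,t^{-2}.
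\]
So almost surely $I_t(\theta^t,\theta^*)\le4\log t$ for all large $t$.

Each $W_t(\theta)$ is a nonnegative supermartingale, and is therefore almost surely bounded. The posterior mass of $\theta^*$ thus stays above a positive random constant. By the strong law for bounded martingale differences, the action $a^*=a^*(\theta^*)$ is played with positive lower frequency.

As the prior is finite, these two facts force $\theta^t_{a^*}=\theta^*_{a^*}$ for all large $t$. In such rounds $\mu(A_t,\theta^t)\ge\mu(a^*,\theta^*)$, so a suboptimal play is a $\Delta$-overestimate. For some almost surely finite $t_0$, the suboptimal rounds in $(t_0,T]$ therefore form a $\sqrt{4\log T}$-chain of $\Delta$-overestimates. Hence $S_T\le t_0+4\,\mathsf E(\Delta)\log T$, and Proposition~\ref{prop:elim} applies. \qed

\section{Proof of the Lower Bounds in Theorems \ref{thm:main} \& \ref{thm:log}}\label{app:lower}

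Here $G$ is the original monoid. Each finite-horizon bound below holds for every algorithm under an explicit prior, so it applies to both $\mathsf R_{\rm opt}$ and $\mathsf R_{\rm TS}$.

\subsection{Hiding one action}

A \emph{$(K,\gamma)$-family} consists of $K$ actions, two laws $Q,Q'$ on $G$ with $Q'\ge Q/2$ and $g(Q')-g(Q)=\gamma>0$, and the following models. Under $\theta^0$, every action has law $Q$. For each action $a$, under $\theta^{[a]}$ the action $a$ has law $Q'$ and all others have law $Q$.

\begin{lemma}\label{lem:hide}
Let $n\ge3$.
\begin{enumerate}
\item If (A) fails, there are constants $\gamma_0>0$ and $\lambda\in(0,1/8]$, with $\gamma_0\lambda\le1/4$, such that $n$ arms support a $\big(\binom nM,\gamma_0\lambda^M\big)$-family for each $1\le M\le n$.
\item If (S) fails, there is a constant $\gamma_0>0$ such that $n$ arms support a $(K,\gamma_0)$-family with $K\ge2^{n-1}/n$.
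\end{enumerate}
\end{lemma}
\begin{proof}
(1) Choose $x$ and $\varphi=\prod_{j\le r}(1-e_j)$ with $\gamma_0=g(x\varphi)>0$. Note that $\gamma_0\le2^r$. Let $\nu$ be uniform on $I=\bigcup_je_jG$, and put $\lambda=2^{-r-1}/k$. Then $\varphi^2=\varphi$ and $\nu\varphi=0$.

For any $z\in G$, the coefficients of $z\varphi$ sum to zero. Its negative coefficients lie on $I$ and have size at most $2^r$. So $\nu+\lambda z\varphi$ is a probability distribution that dominates $\nu/2$.

Take all $M$-subsets as actions. Under $\theta^0$ all arms have law $\nu$. Under $\theta^{[a]}$, one arm of $a$ has law $\nu+\lambda x\varphi$, the other arms of $a$ have law $\nu+\lambda\varphi$, and the rest have law $\nu$. Any action other than $a$ includes a factor $\nu$, so its law is $Q=\nu^M$. The law of $a$ is $Q'=\nu^M+\lambda^Mx\varphi$, and $Q'\ge\frac12\nu(\nu+\lambda\varphi)^{M-1}=Q/2$.

(2) Choose $x_0,z$ and $s\in Z_z$ with $g(x_0s)<g(x_0)$. Let $\nu$ be uniform on $Z_z$, so that $\nu^2=\nu$. Let $x$ maximize $g$ over $\{x_0\}\cup x_0Z_z$. Then $x\nu=x_0\nu$ and $g(x\nu)<g(x)$.

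Arm $n$ always has value $x$. An action consists of arm $n$ and $\lfloor(n-1)/2\rfloor$ further arms. Under $\theta^0$ all further arms have law $\nu$. Under $\theta^{[a]}$, the further arms in $a$ are equal to $1$, except for one with law $(1+\nu)/2$, and the arms outside $a$ have law $\nu$. This gives $Q=x\nu$ and $Q'=(x+x\nu)/2$.
\end{proof}

\subsection{Types II and III}

Take a $(K,\gamma)$-family with $T\le K/2$, and draw $a$ uniformly. The runs of an algorithm under $\theta^{[a]}$ and $\theta^0$ can be coupled to agree until $a$ is played. The run under $\theta^0$ is independent of $a$, and so misses it with probability at least $1/2$. The expected regret is therefore at least $\gamma T/2$. With Lemma~\ref{lem:hide}(2), this proves Theorem~\ref{thm:main} in type III.

In type II take $M=\lceil2\log(2T)/\log N\rceil$. For $T\le2^{\sqrt N}$ we have $M\le\sqrt N$, so $\binom NM\ge N^{M/2}\ge2T$. The regret is at least $\gamma_0\lambda^MT/2\ge cT^{1-C/\log N}$.

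For Theorem~\ref{thm:log} we change measure as in \cite{LR}. Take a $(K,\gamma)$-family on $N-1$ arms. Add an arm with law $(Q+Q')/2$ in every model, and allow it as a singleton action. Under $\theta^*=\theta^0$, the $K$ original actions have gap $\gamma/2$.

Let $F_a$ be the event that $a$ is played at most $\frac12\log_2T$ times by time $T$. Under $\theta^{[a]}$, this event entails regret at least $\gamma T/4$, so its probability is $o(T^{-1/2})$. Since $Q\le2Q'$,
\[
\Prob_{\theta^0}[F_a]\le\sqrt T\;\Prob_{\theta^{[a]}}[F_a]\to0 .
\]
Thus $S_T\ge\frac K2\log_2T$ with probability tending to one. This settles type III. In type II choose the largest $M$ with $\gamma_0\lambda^M\ge2\Delta$. For $2^{-\sqrt N}\le\Delta\le c$ we have $c\log(1/\Delta)\le M\le\sqrt N/3$, and so $K=\binom{N-1}M\ge N^{M/2}$.

\subsection{Type I}

Choose $x$ with $g(x)\ne g(1)$. An arm \emph{of rate $\lambda$} has value $x^V$, where $V$ is Poisson with mean $\lambda$. Rates add under aggregation. The mean reward $\phi(\lambda)$ satisfies $\phi'(0)=g(x)-g(1)\ne0$. So there are $\gamma>0$ and $\lambda_0\in(0,1/2]$ with $|\phi'|\ge\gamma$ on $[0,2\lambda_0]$.

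Form $m=\lfloor N/2\rfloor$ pairs of arms, and let an action choose one arm from each pair. In each pair, independently assign the rates $\lambda_0/m$ and $\lambda_0/m+\lambda_0/\sqrt T$ in random order. For $T\ge N^2$, all total rates lie in $[\lambda_0,2\lambda_0]$. Each wrong choice within a pair therefore costs at least $\gamma\lambda_0/\sqrt T$.

The KL divergence between Poisson laws with means $\lambda,\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. Two models that differ in one pair thus give histories with divergence at most $\lambda_0\le1/2$, and total variation at most $1/2$. Averaged over the prior, each choice is wrong with probability at least $1/4$. The regret is at least $m\gamma\lambda_0\sqrt T/4$. \qed

\section{Proof of Corollary \ref{cor:examples}}\label{app:examples}

For unions, every element is idempotent, and (S) says that $g$ is nondecreasing. Here $\chi_y(x)=\one\{x\subseteq y\}=1-\one\{x\cap(U\setminus y)\ne\emptyset\}$. By Lemma~\ref{lem:basis}, (A) implies that $g$ is a coverage reward. Conversely, each $\chi_y$ is multiplicative, so its alternating sum is $\chi_y(x)\prod_j(1-\chi_y(e_j))\ge0$. Constants have alternating sum zero. Hence coverage rewards satisfy (A).

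Identifying $x$ with $\{1,\dots,x\}$ turns maxima into unions, and nondecreasing rewards into restrictions of coverage rewards. For the minimum, (S) fails with $x=K$ and $z=0$.

For capped sums, the only idempotents and the only large powers are $0$ and $K$. So both (S) and (A) say that $g(x)\le g(K)$ for all $x$. \qed

\section{Proof of Theorem \ref{thm:makespan}}\label{app:makespan}

Let $N=3n$, $K=2n$ and $m=nK$. We use the classical fact that a binomial law and its restriction to even values are hard to distinguish after smoothing. Identify laws with generating polynomials, and let $\|\cdot\|$ be the $\ell_1$ norm of the coefficients. Put
\[
p(z)=\Big(\frac{1+z}2\Big)^K,\qquad\bar p(z)=p(-z),\qquad q=p+\bar p .
\]
Thus $p$ is the law $\mathrm{Bin}(K,1/2)$, and $q$ is that law conditioned to be even. Since $p\bar p=((1-z^2)/4)^K$, we have
\begin{equation}\label{eq:parity}
\|pq-p^2\|=2^{-K},\qquad\|q^n-p^n-\bar p^n\|\le2n2^{-K}.
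\end{equation}
The second bound follows by induction from $q(p^j+\bar p^j)=p^{j+1}+\bar p^{j+1}+p\bar p(p^{j-1}+\bar p^{j-1})$.

In the \emph{reference instance}, all jobs have law $p$. Under the prior, a uniformly random set $J$ of $2n$ jobs has law $q$, and the other jobs have law $p$.

\medskip
{\bf The reference optimum is balanced.} Suppose that one machine has at least two more jobs than another. Write their loads as $L+X+Z$ and $L'$. Here $L,L'$ are identically distributed, $X$ is one job, and $Z\ge0$ is the remainder. Moving $X$ gives loads $L+Z$ and $L'+X$.

Let $\psi(s)$ be the maximum of $s$ and the third load, and add to each makespan its value with $L,L'$ exchanged. Both sums are symmetric in $L,L'$ and in $X,Z$, so we may assume $L\ge L'$ and $Z\ge X$. The sums before and after the move satisfy
\[
\psi(L+X+Z)+\psi(\max(L'+X+Z,L))\ \ge\ \psi(L+Z)+\psi(\max(L'+Z,L+X)).
\]
This holds term by term if the last maximum is $L'+Z$, and by convexity and monotonicity of $\psi$ otherwise. So placing $n$ jobs on each machine is optimal. Call its expected makespan $\mathrm{OPT}_0$.

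\medskip
{\bf Knowing $J$ helps.} Split $J$ evenly between two machines, and put the other jobs on the third. For $0\le x\le m-1$, let $F(x)$ be the distribution function of $\mathrm{Bin}(m,1/2)$, and let $b(x)=\binom{m-1}x2^{-m}$. The law $p^n+\bar p^n$ has distribution function $F(x)+(-1)^xb(x)$. By \eqref{eq:parity}, up to an error of at most $4nm2^{-K}$, this assignment improves on $\mathrm{OPT}_0$ by
\[
\sum_x\Big[\big(F+(-1)^xb\big)^2F-F^3\Big]=\sum_xb^2F+2\sum_x(-1)^xbF^2 .
\]
The substitution $x\mapsto m-1-x$ preserves $b$, sends $F$ to $1-F$, and reverses $(-1)^x$, because $m$ is even. The right side therefore equals
\[
\frac12\sum_xb^2+2\sum_x(-1)^xbF .
\]
Here $\sum_xb^2=\binom{2m-2}{m-1}4^{-m}\ge1/(8\sqrt m)$. Up to sign, $\sum_x(-1)^xbF$ is the coefficient of $z^{m-1}$ in
\[
\frac{(1-z)^{m-1}}{2^m}\cdot\frac{(1+z)^m}{2^m(1-z)}=4^{-m}(1-z^2)^{m-2}(1+z)^2,
\]
so its absolute value is at most $2^{-m}$. For large $N$, every instance in the prior thus has optimum at most $\mathrm{OPT}_0-c_1/N$, with $c_1>0$ absolute.

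\medskip
{\bf The set $J$ stays hidden.} Call an assignment \emph{revealing} if some machine receives more than $n/4$ jobs, all from $J$. A fixed assignment is revealing with prior probability at most $3(2/3)^{n/4}$.

Consider a non-revealing assignment. By repeated use of \eqref{eq:parity}, the loads of all machines holding a job outside $J$ can be coupled to equal their reference loads, except with probability $N2^{-K}$. Every other machine has load at most $m/4$ in both instances. Some machine holds at least $n$ jobs. By Hoeffding's inequality, its reference load exceeds $m/4$ except with probability $\exp(-m/8)$. The two makespans therefore agree except with probability
\[
\eta=N2^{-K}+\exp(-m/8).
\]
In particular, for large $N$ the assignment has regret at least $c_1/N-NK\eta\ge c_1/(2N)$.

Finally, couple the run of any algorithm with its run on the reference instance, which is independent of $J$. The algorithm plays no revealing assignment in $T$ rounds with probability at least $1-3T(2/3)^{n/4}-T\eta$. This is at least $1/2$ for $T\le\exp(cN)$, if $c$ is small and $N$ is large. The expected regret is then at least $c_1T/(4N)$. \qed

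\end{document}
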